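# On the Performance of Queue-Based CSMA under Adversarial Traffic and Overload

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghaderi and Srikant proved that CSMA with link weights $f(q)=\log(1+q)/g(q)$, raised to a floor set by the longest queue $q_{max}$, is stable for Bernoulli arrivals in a $1-\epsilon$ fraction of the capacity region. We use $q_{max}$ to rescale the weights instead, taking $f(q_{max})\phi(q)/\phi(q_{max})$, where $\phi$ may grow as fast as linearly. For any fixed conflict graph, single hop or multihop, and any arrivals that are bounded per slot, we compare this algorithm with a clairvoyant scheduler that runs at speed $1-\epsilon$, stores at most $B$ packets, and discards the rest. For linear $\phi$, the longest queue is at most that scheduler's loss, plus $CB$, plus a random term whose moments are bounded uniformly in time and traffic. Here $C$ is polynomial in the network size, the arrival bound and $1/\epsilon$. When $\phi$ is a small enough power, the total backlog obeys such a bound with a larger $C$. When $\phi$ is slowly varying and the arrivals are stationary and ergodic, the algorithm attains the largest possible total throughput at every load, including overload. The original weights admit no bound linear in $B$: on a star with $3k+1$ links, $k\ge3$, their backlog can reach order $B^{k-1}$.

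## I. INTRODUCTION

Links in a wireless network interfere with one another, and a medium access protocol has to decide which of them transmit in each slot. The Maximum Weight Scheduling (MWS) algorithm of Tassiulas and Ephremides [1] stabilizes every arrival rate in the capacity region, but it solves a hard global problem in every slot. In a CSMA (Carrier Sense Multiple Access) algorithm, a link only senses the channel and tosses a coin. Jiang and Walrand [2] showed that CSMA can be throughput optimal if the coins are tuned adaptively.

Rajagopalan, Shah and Shin [3], [4] tuned the coins by queue lengths, with weights $\log\log q$. Ghaderi and Srikant [5] allowed weights $f(q)=\log(1+q)/g(q)$, where $g$ tends to infinity arbitrarily slowly. Their theorem concerns $N$ single-hop links with Bernoulli arrivals and capacity region $\Lambda$. It says that the weights $\max\{f(q_l),\frac{\epsilon}{2N}f(q_{max})\}$ stabilize every rate in $(1-\epsilon)\Lambda$. Later work treated multihop flows [7], independent arrivals of bounded variance [8], and operation without message passing [9]. Ghaderi, Borst and Whiting [10] showed that more aggressive weights can cause instability.

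These stability theorems assume stochastic traffic inside the capacity region. More is known for centralized scheduling. MWS is stable against adversarial traffic [11], and back-pressure algorithms can be compared with offline schedulers on arbitrary inputs [12], [13]. In overload MWS can lose throughput, but Shah and Wischik [14] showed that the loss vanishes for weights $q^\alpha$ as $\alpha\to0$. They also studied logarithmic weights [15].

In this paper we obtain guarantees of this kind for CSMA, from the same information as in [5]. We separate the *level* of the weights, which stays below $\log q_{max}$, from their *shape*, which may be linear. For a fixed conflict graph and arrivals bounded per slot, we prove the following.

- Theorem 1 replaces the stability statement of [5] by a backlog bound that holds for every arrival process, with no assumption on its rate. The bound is stated in terms of the loss and the buffer size $B$ of any clairvoyant scheduler of speed $1-\epsilon$. For power shapes it is linear in $B$, which is the best possible order.
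- Corollary 1 gives stability on all of $\Lambda$ for i.i.d. arrivals. For slowly varying shapes and stationary ergodic arrivals, it also gives maximum total throughput outside $\Lambda$.
- Theorem 2 shows that the change of weights is needed. Under the algorithm of [5], the backlog can be any prescribed power of $B$ on a large enough star.
- Theorem 3 gives a variant for multihop traffic on given routes below capacity, which exchanges no queue information at all.

The Lyapunov function is built from the standard one for MWS. The comparison over frames follows [13], and the use of flat shapes in overload comes from [14]. The adiabatic method of [3]–[5] shows that the law of the schedule is close to a Gibbs distribution, and it needs all weights to move slowly. We only show that the schedule's occupation measure is at most a moderate multiple of that distribution. This is a finite-horizon version, for adapted processes, of the entrywise perturbation bound for Markov chains [16]. A related comparison with a product form is used in [9].

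Section II describes the model and Section III states the results. Section IV proves the main theorem, and Section V proves the lower bound for the earlier weights. Section VI concludes.

## II. MODEL OF WIRELESS NETWORK

There are $J$ queues and $N$ links. Link $l$ takes packets from a queue $l^-$ and places them in $l^+$, which is another queue or the sink $\partial$. Packets that reach the sink leave. Every queue has a path of links to the sink. A schedule is an independent set of a conflict graph on the links. We write $\mathcal M$ for the set of schedules and identify a schedule with its indicator vector.

The single-hop model of [5] has $J=N$, $l^-=l$ and $l^+=\partial$. The multihop model of [1], with adaptive routing, has one queue per node and destination, and one link per physical link and destination. Copies of the same physical link conflict.

In slot $t=0,1,\dots$, each link of the schedule $X(t)$ moves one packet. If a queue has fewer packets than active outgoing links, the surplus links send dummy packets, which are not stored. Let $\tilde X(t)\subseteq X(t)$ be the links that move a real packet. Then
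$$q(t+1)=q(t)-D\tilde X(t)+a(t),\qquad (Dx)_j=\sum_{l:\,l^-=j}x_l-\sum_{l:\,l^+=j}x_l .\tag{1}$$

The arrivals satisfy $a_j(t)\in\{0,\dots,a_{max}\}$, where $a_{max}\ge1$. They are otherwise arbitrary, and may be chosen by an adversary who sees the past and $X(t)$. Let $\mathcal F_t$ be the history just before $X(t)$ is chosen. We write $|\cdot|$ for the $\ell_1$ norm and put
$$\sigma=2N+Ja_{max},$$
so that $|q(t+1)-q(t)|\le\sigma$.

The capacity region and the *deficit* of a rate vector $\lambda$ are
$$\Lambda=\{\lambda\ge0:\ \lambda<D\mu\text{ for some }\mu\in\mathrm{Co}(\mathcal M)\},\qquad \Delta(\lambda)=\min_{\mu\in\mathrm{Co}(\mathcal M)}|(\lambda-D\mu)^+| ,$$
where $\mathrm{Co}$ denotes the convex hull.

Since the arrivals need not have a rate, we measure an algorithm against a benchmark. An *$(\epsilon,B)$-benchmark* for a realization of the arrivals consists of real vectors $\hat q(t)\ge0$, $z(t)\ge0$ and $\mu(t)\in(1-\epsilon)\mathrm{Co}(\mathcal M)$ such that
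$$\hat q(t+1)\ge\hat q(t)+a(t)-z(t)-D\mu(t),\qquad |\hat q(t)|\le B.\tag{2}$$
Here $\mu(t)$ is the service and $z(t)$ is the traffic discarded. The benchmark may be chosen with knowledge of the whole future. Its *loss* is
$$L(s,t)=\sum_{\tau=s}^{t-1}|z(\tau)|.$$

Let $\mathcal C$ be the class of continuous, concave, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$. For $\psi\in\mathcal C$ and $k\ge1$,
$$|\psi(u)-\psi(v)|\le\psi(|u-v|),\qquad \psi(ku)\le k\psi(u),\qquad \psi^{-1}(ku)\ge k\psi^{-1}(u).\tag{3}$$
We use two kinds of functions from $\mathcal C$.

1) A *level function* has the form $f(u)=\log(1+u)/g(u)$, where $g$ is eventually nondecreasing and tends to infinity. The examples in [5] are of this kind, and so is $\log\log(e+u)$.

2) A *shape function* $\phi$ is one for which $\phi/f$ is eventually nondecreasing. Examples are $u^\alpha$ with $0<\alpha\le1$, the function $e^{\sqrt{\log(1+u)}}-1$, and $f$ itself.

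The last two examples are *slowly varying*, meaning that $\phi(ku)/\phi(u)\to1$ for every $k>0$. For $f$, this holds because $1\le f(ku)/f(u)\le\log(1+ku)/\log(1+u)$ when $k\ge1$ and $u$ is large.

## III. MAIN RESULT

### A. Basic Algorithm

Queue $j$ is given the weight
$$p_j(t)=f(q_{max}(t))\,\frac{\phi(q_j(t))}{\phi(q_{max}(t))}.\tag{4}$$
We set $p_j(t)=0$ if all queues are empty, and $p_\partial=0$. For $\phi=f$ the weight is $f(q_j(t))$, and $q_{max}$ is not needed.

In slot $t$, one link $l$ is selected uniformly at random and all other links keep their states. If a neighbor of $l$ was active in slot $t-1$, then $l$ stays inactive. Otherwise:

(i) The transmitter asks for the channel with probability $e^{p_{l^-}(t)}/(1+e^{p_{l^-}(t)})$. If it does not ask, $l$ is inactive in slot $t$.

(ii) If it asks and $l$ was active, $l$ stays active. If it asks and $l$ was inactive, the receiver accepts with probability $e^{-p_{l^+}(t)}$, and $l$ becomes active exactly when it accepts.

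In a single-hop network every request is accepted, and this is the Glauber dynamics of [5] with the weights (4).

**Theorem 1.** *Fix the network, $a_{max}$, a level function $f$, a shape function $\phi$, and $\epsilon\in(0,1)$. Put*
$$c=\frac{\epsilon}{6J^2},\qquad C=\frac{5000\,\sigma^3J^2}{\epsilon^2}.$$
*For every arrival process there are random variables $R(t)$ with the following properties.*

*(a) For every $t$, every $B\ge\max\{1,|q(0)|\}$ and every $(\epsilon,B)$-benchmark,*
$$q_{max}(t)\le\max_{0\le s\le t}\{L(s,t)-c(t-s)\}+\phi^{-1}(C\phi(B))+R(t).\tag{5}$$

*(b) If $\phi$ is slowly varying, or if $\phi(u)=u^\alpha$ with $\alpha\log J\le c/(2\sigma)$, then (5) holds with the total backlog $|q(t)|$ on the left.*

*(c) For every $\theta\in(0,1)$ and $u\ge0$, $\ \mathbb P(R(t)>u)\le C_\theta e^{-u^\theta}$. The constant $C_\theta$ does not depend on $t$, the initial state or the arrival process.*

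Part (b) gives $|q(t)|\le L(0,t)+\phi^{-1}(C\phi(B))+R(t)$. Since CSMA discards nothing, its deliveries trail those of the benchmark by an amount whose mean stays bounded for all time.

**Remark 1.** The middle term of (5) is $CB$ for $\phi(u)=u$, and $C^{1/\alpha}B$ for $\phi(u)=u^\alpha$. For $\phi(u)=e^{\sqrt{\log(1+u)}}-1$, which satisfies (b) for every network and every $\epsilon$, it is $B^{1+o(1)}$. No algorithm does better than linear. If two conflicting single-hop links each receive one packet per slot for $n$ slots, every algorithm reaches backlog $n$, while a benchmark with $B=2n$ loses nothing.

The next result specializes the theorem to stochastic traffic.

**Corollary 1.** *Let the arrivals be stationary and ergodic with mean $\lambda$, and independent of the algorithm's coins.*

*(a) Suppose the arrivals are i.i.d. over time and $\lambda\in\Lambda$. For every shape function, initial state and $\theta\in(0,1)$,*
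$$\sup_t\mathbb P(|q(t)|>u)=O(e^{-u^\theta}).$$
*If also $\mathbb P(a(t)=0)>0$, the Markov chain $(q(t),X(t-1))$ has a unique closed communicating class, and this class is positive recurrent.*

*(b) Suppose $\phi$ is slowly varying. For every $\lambda$, $\ |q(t)|/t\to\Delta(\lambda)$ almost surely. Under every scheduling algorithm, $\liminf_t|q(t)|/t\ge\Delta(\lambda)$ almost surely.*

The weights of [5] are the case $\beta=\epsilon/(2N)$ of the following theorem.

**Theorem 2.** *Let $f$ be a level function, $\beta\in[0,1]$, and $k\ge3$ an integer. Consider the single-hop network whose conflict graph is a star with $3k$ leaves. Start it empty and use the weights $p_l=\max\{f(q_l),\beta f(q_{max})\}$. For each integer $n\ge1$ there is a deterministic arrival sequence with $a_{max}=1$ that has a $(1/3,\,25kn)$-benchmark with no loss, and these sequences satisfy*
$$\lim_{n\to\infty}\mathbb P\big(q_{max}(t_n)\ge t_n/5\big)=1,\qquad t_n=\lfloor f^{-1}((k-1)f(n))\rfloor .$$
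*For large $n$, $\ t_n\ge n^{k-1}$.*

On the same traffic, the weights (4) with $\phi(u)=u$ give $\sup_t\mathbb E\,q_{max}(t)=O(n)$. The case $\beta=0$ shows that, for $\phi=f$, the term $f^{-1}(Cf(B))$ in (5) is sharp apart from the value of $C$.

### B. Distributed Implementation

The single selected link can be replaced by the decision schedule of Q-CSMA [6], as in [5]. In a control mini-slot, each link sends an INTENT signal with probability $1/2$. A link is selected if it sends one and none of its neighbors does. All selected links then update as above, with independent coins.

**Corollary 2.** *Theorems 1 and 2 and Corollary 1 hold for the distributed algorithm. Theorem 1 also holds if each $p_j(t)$ is computed from an $\mathcal F_t$-measurable estimate of $q_{max}(t)$ that is at least $q_j(t)$ and is within a fixed constant of the true value.*

For example, $q_{max}$ may be learned with a fixed delay, and each queue may use the larger of this old value and its own length.

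### C. Multihop Traffic on Given Routes

If packets carry their own routes, both $q_{max}$ and the receiver's coin can be dropped. Some care is needed, since even centralized MWS without back-pressure can be unstable [18].

Suppose each packet arrives with a route of at most $H$ hops. Following Ji, Joo and Shroff [17], each physical link keeps one queue for each hop index. We regard each such queue as a link $l$, with hop index $i(l)$. Copies of a physical link conflict.

Take level functions $f_1,f_2,\dots$ with $f_{i+1}(u)/f_i(u)\to0$, such as $f_i(u)=(\log(1+u))^{1/(i+1)}$. Run the single-hop algorithm, basic or distributed, with the weights
$$p_l(t)=f_{i(l)}(q_l(t)).\tag{6}$$
Let $\bar a_l(t)$ be the number of packets arriving in slot $t$ whose routes use $l$.

**Theorem 3.** *Suppose there are an integer $b\ge1$ and $\epsilon\in(0,1)$ such that, for all $t$,*
$$\mathbb E\Big[\sum_{\tau=t}^{t+b-1}\bar a(\tau)\,\Big|\,\mathcal F_t\Big]\in(1-\epsilon)\,b\,\mathrm{Co}(\mathcal M).\tag{7}$$
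*If the network starts empty, then $\sup_t\mathbb P(|q(t)|>u)=O(e^{-u^\theta})$ for every $\theta\in(0,1)$.*

Condition (7) is the stochastic adversary of [19], adapted to interference. It includes i.i.d. traffic whose link loads are strictly feasible. The CSMA schemes of [17] use shadow queues and assume a separation of time scales. Theorem 3 needs neither.

## IV. PROOF OF THE MAIN RESULT

### A. Preliminaries

For a weight vector $p\ge0$, a schedule $x$ has weight $p\cdot Dx=\sum_{l\in x}(p_{l^-}-p_{l^+})$. Define
$$w^*(p)=\max_{x\in\mathcal M}p\cdot Dx,\qquad W(t)=\max_jp_j(t),\qquad r(t)=w^*(p(t))-p(t)\cdot DX(t).$$
Then $0\le r(t)\le NW(t)$. Under (4), $W(t)=f(q_{max}(t))$. Our analysis of $r(t)$ uses only two properties.

*1) Transition probabilities.* Write $x\sim y$ if the schedules $x$ and $y$ differ in exactly one link. This relation is symmetric and connects $\mathcal M$. Put
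$$\gamma_t(x,y)=\mathbf 1\{x\sim y\}\exp\Big(-\sum_{l\in x\setminus y}p_{l^-}(t)-\sum_{l\in y\setminus x}p_{l^+}(t)\Big).$$
A selected active link turns off with probability between $\frac12e^{-p_{l^-}}$ and $e^{-p_{l^-}}$. A selected inactive link with no active neighbor turns on with probability between $\frac12e^{-p_{l^+}}$ and $e^{-p_{l^+}}$. Hence, with $\kappa=2N$, for $x=X(t-1)$ and $y\ne x$,
$$\kappa^{-1}\gamma_t(x,y)\le\mathbb P(X(t)=y\mid\mathcal F_t)\le\kappa\,\gamma_t(x,y).\tag{P1}$$

*2) Variation of the weights.* There is a nondecreasing function $\omega$ with $\omega(T)=o(\log T)$ such that
$$|p_j(t)-p_j(s)|\le\omega(t-s)\qquad\text{for all }j\text{ and }s\le t.\tag{P2}$$
The same bound then holds for $W$. To verify (P2), choose $u_0\ge1$ such that $\phi/f$ is nondecreasing on $[u_0,\infty)$.

**Lemma 1.** *Let $0\le v\le Q$ and $0\le v'\le Q'\le Q$, with $|v-v'|\le u$ and $Q-Q'\le u$. If $Q'>0$, then*
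$$\Big|\frac{\phi(v)}{\phi(Q)}-\frac{\phi(v')}{\phi(Q')}\Big|\le\frac{2\phi(u)}{\phi(Q)}.\tag{8}$$
*If $u\ge u_0$, the values of (4) at $(q_j,q_{max})=(v,Q)$ and $(v',Q')$ differ by at most $3f(u)$.*

Thus the weights (4) satisfy (P2) with $\omega(T)=3f(\sigma T+u_0)$.

We will also need a Lyapunov function. Let
$$\Phi(u)=\int_0^u\phi,\qquad V(q)=\sum_j\Phi(q_j),\qquad U(q)=\Phi^{-1}(V(q)).$$

**Lemma 2.** *We have $q_{max}\le U(q)\le|q|$. Under either hypothesis of Theorem 1(b), $U(q)\ge(1-\frac{c}{2\sigma})|q|$ whenever $|q|$ is large enough.*

Both lemmas are proved in Appendix A.

### B. A key lemma

Fix $\delta\in(0,1]$ and define the *excess*
$$\xi(t)=(r(t)-\delta W(t))^+ .$$
Let $M=|\mathcal M|$ and $T(W)=\lceil Me^{2NW}\rceil$. The next lemma says that the average excess is bounded, however large the weights are.

**Lemma 3.** *Assume (P1) and (P2). There is a constant $C_1$, depending only on $N,M,\kappa,\omega,\delta$, such that for every $s$, with $T=T(W(s))$,*
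$$\mathbb E\Big[\sum_{t=s}^{s+T-1}\xi(t)\,\Big|\,\mathcal F_s\Big]\le C_1T .$$

Joining windows of this kind gives a bound that holds with high probability.

**Lemma 4.** *Assume (P1) and (P2), and put $C_2=4C_1+1$. For each $\theta\in(0,1)$ there is $\ell_0$, depending only on $N,M,\omega,\theta$, such that for all $s$ and all $\ell\ge\ell_0$,*
$$\mathbb P\Big(W(s)\le\omega(\ell)\ \text{ and }\ \sum_{t=s}^{s+\ell-1}\xi(t)>C_2\ell\Big)\le e^{-\ell^\theta}.$$

The proofs are in Appendices B and C. The rest of the proof of Theorem 1 is a sample path argument.

### C. The backlog bound

Take $\delta=\epsilon/(6J)$, so that $c=\delta/J$. Choose $K_0$ with $f(K_0/4)\ge C_2/c$. In case (b), take $K_0$ also large enough that the last bound of Lemma 2 holds for $|q|\ge K_0$.

Let $R_0(t)$ be the largest $\ell\le t$ for which the event of Lemma 4 occurs with $s=t-\ell$, and let $R_0(t)=0$ if there is none. Define
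$$R(t)=2\sigma K_0+\sigma R_0(t).$$
For any $\theta'\in(\theta,1)$ and all large $u$, Lemma 4 gives $\mathbb P(R_0(t)>u)\le\sum_{\ell>u}e^{-\ell^{\theta'}}$. This proves (c).

Now fix $B$ and a benchmark, and put
$$b=\lceil B/\delta\rceil,\qquad K_1=\phi^{-1}\big(64\sigma^2\delta^{-2}\phi(B)\big),\qquad K=\max\{K_0,K_1\},\qquad \zeta=\frac{2\phi(\sigma b)}{\phi(K/4)}.$$
Since $b\le2B/\delta$, (3) gives
$$K\ge\frac{64\sigma^2B}{\delta^2}\ge4\sigma b,\qquad \zeta\le\frac{8(2\sigma/\delta)\phi(B)}{\phi(K)}\le\frac{\delta}{4\sigma}.\tag{9}$$

**Lemma 5.** *If $q_{max}(\tau)\ge K/2$, then*
$$U(q(\tau+b))-U(q(\tau))\le L(\tau,\tau+b)-3cb+\frac{c}{C_2}\sum_{t=\tau}^{\tau+b-1}\xi(t).$$

*Proof:* All sums over $t$ run over the frame $\tau\le t<\tau+b$. Put
$$Q=q_{max}(\tau),\qquad d=q(\tau+b)-q(\tau),\qquad h_j(t)=\frac{\phi(q_j(t))}{\phi(q_{max}(t))},\qquad h=h(\tau).$$
Thus $p(t)=W(t)h(t)$. By (9), $q_{max}(t)\ge K/4$ throughout the frame, so $W(t)\ge C_2/c$. By (8), $|h_j(t)-h_j|\le\zeta$ for all $j$.

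By (3), $\Phi(u+v)-\Phi(u)\le\phi(u)v+|v|\phi(|v|)$. Since $|d|\le\sigma b$,
$$V(q(\tau+b))-V(q(\tau))\le\phi(Q)\,(h\cdot d+\sigma b\zeta).\tag{10}$$

Consider first the arrivals. Sum (2) over the frame and use $0\le h_j\le1$. This gives
$$h\cdot\sum_ta(t)\le B+L(\tau,\tau+b)+(1-\epsilon)\,b\,w^*(h).\tag{11}$$

Consider next the service. A link $l\in X(t)\setminus\tilde X(t)$ has $q_{l^-}(t)<N\le\sigma b$, so $h_{l^-}(t)\le\zeta$. Therefore
$$\begin{aligned}h\cdot D\tilde X(t)&\ge h(t)\cdot D\tilde X(t)-2N\zeta\\&\ge h(t)\cdot DX(t)-3N\zeta\\&=w^*(h(t))-r(t)/W(t)-3N\zeta\\&\ge w^*(h)-5N\zeta-\delta-(c/C_2)\,\xi(t).\end{aligned}\tag{12}$$

A longest queue has $h_j=1$ and a path of at most $J$ links to the sink. The differences $h_{l^-}-h_{l^+}$ along this path sum to $1$, and a single link is a schedule. Hence $w^*(h)\ge1/J$, that is, $\epsilon w^*(h)\ge6\delta$.

We also have $B\le\delta b$, and $(\sigma+5N)\zeta\le4\sigma\zeta\le\delta$ by (9). Combining (1), (11) and (12),
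$$h\cdot d+\sigma b\zeta\le L(\tau,\tau+b)+\frac{c}{C_2}\sum_t\xi(t)-3\delta b.\tag{13}$$

The function $\Phi^{-1}$ is concave, so the increment of $U$ is at most the increment of $V$ divided by $\phi(U(q(\tau)))$. By (10), it is then at most the right side of (13) times $\phi(Q)/\phi(U(q(\tau)))$. This ratio lies in $[1/J,1]$, because $Q\le U(q(\tau))\le JQ$. Use the bound $1$ on the two nonnegative terms of (13) and the bound $1/J$ on the negative term. ■

Fix $t$. Among the nonnegative times $t,t-b,t-2b,\dots$, let $s$ be the latest with $q_{max}(s)\le K$. Such a time exists, since the earliest of them is less than $b$, and there $q_{max}\le B+\sigma b\le K$. With $\ell=t-s$,
$$|q(t)|\le JK+\sigma\ell\le\sigma(K+\ell).\tag{14}$$

*Case 1: $\ell\le\max\{K,R_0(t)\}$.* By (14), $|q(t)|\le2\sigma K+\sigma R_0(t)$.

*Case 2: $\ell>\max\{K,R_0(t)\}$.* Here $W(s)\le f(K)\le\omega(\ell)$, so the definition of $R_0(t)$ gives $\sum_{\tau=s}^{t-1}\xi(\tau)\le C_2\ell$. We have $q_{max}>K$ at the times $s+b,\dots,t$, and so $q_{max}(s)\ge K-\sigma b\ge K/2$. Lemma 5 therefore applies to every frame from $s$ to $t$. Summing over the frames,
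$$q_{max}(t)\le U(q(t))\le\sigma K+L(s,t)-2c\ell .$$
Under the hypotheses of (b), we have $K_0\le|q(t)|\le2\sigma\ell$ by (14). Lemma 2 then gives
$$|q(t)|\le U(q(t))+c\ell\le\sigma K+L(s,t)-c\ell .$$

The maximum in (5) is nonnegative. So in both cases the quantity to be bounded is at most
$$\max_{0\le s\le t}\{L(s,t)-c(t-s)\}+2\sigma K_1+R(t).$$
By (3), $2\sigma K_1\le\phi^{-1}(128\sigma^3\delta^{-2}\phi(B))$, and $128\sigma^3\delta^{-2}=4608\,\sigma^3J^2/\epsilon^2\le C$. This completes the proof of Theorem 1. ■

### D. Throughput optimality at every load

We prove Corollary 1 by constructing a benchmark. Fix $\epsilon$, a vector $\mu\in(1-\epsilon)\mathrm{Co}(\mathcal M)$ and an integer $n$. Take $\mu(t)=\mu$, $\hat q(0)=0$ and
$$\hat q(t+1)=(\hat q(t)+a(t)-D\mu)^+,$$
except that this whole vector is discarded whenever $t+1$ is a multiple of $n$. This is an $(\epsilon,B)$-benchmark with $B=\max\{\sigma n,|q(0)|\}$.

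The amounts discarded, $Z_1,Z_2,\dots$, form a stationary sequence bounded by $\sigma n$. With $S_j(m)=\sum_{t<m}(a_j(t)-(D\mu)_j)$,
$$Z_1=\sum_j\Big(S_j(n)-\min_{0\le m\le n}S_j(m)\Big).$$
The ergodic theorem and bounded convergence give
$$\lim_{n\to\infty}\mathbb EZ_1/n=|(\lambda-D\mu)^+|.\tag{15}$$

*Part (a).* Choose $\epsilon$ and $\mu$ with $\lambda\le D\mu$, and then $n$ with $\mathbb EZ_1\le cn/2$. The $Z_i$ are i.i.d., and $L(t-\ell,t)$ is a sum of at most $\ell/n+1$ of them. By Hoeffding's inequality and a union bound over $\ell$, the maximum in (5) has an exponential tail, uniformly in $t$. The tail bound follows from Theorem 1 and $|q|\le Jq_{max}$.

If $\mathbb P(a(t)=0)>0$, the empty idle state can be reached from every state: with no arrivals, switch all links off and then move the packets to the sink one at a time. So there is a unique closed communicating class. The laws of the chain started in it are tight, so it is positive recurrent.

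*Part (b).* Under any algorithm,
$$q(t)=q(0)+\sum_{\tau<t}a(\tau)-tD\mu_t\ge0$$
for some $\mu_t\in\mathrm{Co}(\mathcal M)$. Hence $|q(t)|/t\ge\Delta\big(\frac1t\sum_{\tau<t}a(\tau)\big)$, which tends to $\Delta(\lambda)$ almost surely.

For our algorithm, $R(t)/t\to0$ almost surely by the Borel–Cantelli lemma. Theorem 1(b) then gives
$$\limsup_t|q(t)|/t\le\lim_tL(0,t)/t .$$
The limit on the right exists by the ergodic theorem and has mean $\mathbb EZ_1/n$. Take $\mu=(1-\epsilon)\mu^*$, where $\mu^*$ attains $\Delta(\lambda)$. The algorithm does not depend on $n$ or $\epsilon$, so we may let $n\to\infty$ and then $\epsilon\to0$. By (15), $\mathbb E\limsup_t|q(t)|/t\le\Delta(\lambda)$. Together with the almost sure lower bound, this proves the claim. ■

### E. Extension of the proof to the distributed implementation

For the distributed algorithm, let $x\sim y$ mean that $x\ne y$ and $x\cup y\in\mathcal M$. This relation is also symmetric and connects $\mathcal M$.

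Links that turn on have no neighbor in $x$ and do not conflict with each other. So a move from $x$ to $y\neq x$ requires $x\sim y$, and it has probability at most $\gamma_t(x,y)$. Conversely, if $x\sim y$, the selected set equals the symmetric difference of $x$ and $y$ with probability at least $2^{-N}$. The move then occurs with probability at least $2^{-N}\gamma_t(x,y)$. Thus (P1) holds with $\kappa=4^N$.

If estimates of $q_{max}$ are used, Lemma 1 shows that the weights in use differ from (4) by a bounded amount. Then (P1) still holds for the weights (4), with a larger $\kappa$. The update rule enters our proofs, including the one in Section V, only through (P1). This proves Corollary 2. ■

## V. COMPARISON WITH THE EARLIER WEIGHTS

The weights of [5] hardly distinguish a queue of length $n$ from one of length $n^2$. Many moderately long queues can therefore block a very long one.

*Proof of Theorem 2:* Split the leaves into three groups of $k$. Divide time into phases of $12n$ slots, assigned to the groups in cyclic order. During a phase, each leaf of the assigned group receives one packet per slot, and the other leaves receive none. The center receives one packet in every third slot.

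The benchmark gives one third of each slot to the center and one third to all the leaves together. Each leaf then holds at most $8n$ packets and the center at most one. So this is a $(1/3,25kn)$-benchmark with no loss.

Since $g$ is eventually nondecreasing, $f((1+n)^{k-1}-1)\le(k-1)f(n)$ for large $n$. Hence $t_n\ge n^{k-1}$.

The weights satisfy (P2) with $\omega(T)=f(\sigma T)$. Take $\delta=1/(2k)$. By Lemma 4, with probability tending to one,
$$\sum_{t<t_n}\xi(t)\le C_2t_n.\tag{16}$$
Up to time $t_n$ no queue exceeds $t_n$, so $W(t)\le(k-1)f(n)$.

We count the slots before $t_n$ in which the center is active. During a phase, the queues of the assigned group never decrease, and each grows by one whenever the center is active. Set aside the first $n$ active slots of the center in each phase. There are at most $t_n/12+n$ of these.

In any other active slot of the center, all $k$ leaves of the assigned group hold at least $n$ packets. In such a slot
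$$r(t)\ge kf(n)-(k-1)f(n)=f(n),$$
and so $\xi(t)\ge f(n)/2$. By (16), there are at most $2C_2t_n/f(n)$ such slots. The backlog of the center at time $t_n$ is therefore at least
$$\frac{t_n}{3}-1-\frac{t_n}{12}-n-\frac{2C_2t_n}{f(n)},$$
which exceeds $t_n/5$ for large $n$. ■

## VI. CONCLUSIONS

Rescaling by $q_{max}$ lets CSMA use linear and other polynomial shapes, while the weights themselves stay of order $o(\log q_{max})$. The resulting algorithms compete with clairvoyant finite-buffer schedulers of speed $1-\epsilon$ on every arrival sequence that is bounded per slot. With slowly varying shapes, they deliver the maximum total throughput under stationary ergodic traffic at any load.

The constant $C$ in Theorem 1 is polynomial, but our bound on $R(t)$ is at least exponential in the network size. The hardness results of [20] suggest that a superpolynomial term cannot be avoided on general graphs. We have not treated fading channels. We also do not know whether a rule of this kind can have backlog linear in $B$ without any estimate of $q_{max}$.

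## APPENDIX A

*Proof of Lemma 1:* The difference in (8) equals
$$\frac{\phi(v)-\phi(v')}{\phi(Q)}-\frac{\phi(v')}{\phi(Q')}\cdot\frac{\phi(Q)-\phi(Q')}{\phi(Q)}.$$
By (3), each of the two terms has absolute value at most $\phi(u)/\phi(Q)$.

For the second claim, if $Q\le u$, both weights lie in $[0,f(u)]$. If $Q>u$, then $Q'>0$, and by (8) the weights differ by at most
$$f(Q)\frac{2\phi(u)}{\phi(Q)}+f(Q)-f(Q')\le3f(u).$$
Here we used $f(Q)/\phi(Q)\le f(u)/\phi(u)$, which holds because $Q>u\ge u_0$. ■

*Proof of Lemma 2:* The function $\Phi$ is convex and vanishes at $0$, so $\Phi(q_{max})\le V(q)\le\Phi(|q|)$. This gives the first claim.

Put $\eta=c/(2\sigma)$. If $\phi(u)=u^\alpha$, then
$$U(q)=\|q\|_{1+\alpha}\ge J^{-\alpha}|q|\ge(1-\alpha\log J)|q|\ge(1-\eta)|q|.$$
If $\phi$ is slowly varying, then for large $|q|$, Jensen's inequality and monotonicity give
$$V(q)\ge J\Phi\Big(\frac{|q|}{J}\Big)\ge\Big(1-\frac\eta2\Big)|q|\,\phi\Big(\frac{\eta|q|}{2J}\Big)\ge(1-\eta)|q|\,\phi(|q|)\ge\Phi((1-\eta)|q|).\qquad■$$

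## APPENDIX B

*Proof of Lemma 3:* Condition on $\mathcal F_s$, and write $p=p(s)$, $W=W(s)$ and $\gamma=\gamma_s$. Define two probability distributions on $\mathcal M$:
$$\pi(x)=\frac{e^{p\cdot Dx}}{Z},\qquad \nu(x)=\frac1T\sum_{t=s}^{s+T-1}\mathbb P(X(t)=x\mid\mathcal F_s).$$
For $x\sim y$,
$$\pi(x)\gamma(x,y)=\frac1Z\exp\Big(\sum_{l\in x\cap y}p_{l^-}-\sum_{l\in x\cup y}p_{l^+}\Big).$$
This is symmetric in $x$ and $y$. Since $Z\le Me^{NW}$, it is at least $e^{-2NW}/M\ge1/T$.

Put $\Gamma=\kappa e^{N\omega(T)}$. Consider the $T$ steps from $X(t)$ to $X(t+1)$, for $s\le t<s+T$. By (P1) and (P2), in each step the conditional probability of moving from $x$ to $y\ne x$ lies between $\Gamma^{-1}\gamma(x,y)$ and $\Gamma\gamma(x,y)$.

On every sample path, the number of exits from a set $S\subset\mathcal M$ exceeds the number of entries by at most one. Take expectations and divide by $T$:
$$\Gamma^{-1}\sum_{x\in S,\,y\notin S}\nu(x)\gamma(x,y)\le\Gamma\sum_{x\in S,\,y\notin S}\nu(y)\gamma(y,x)+\frac1T.\tag{17}$$

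List the schedules as $x_1,\dots,x_M$ so that the ratios $\rho_i=\nu(x_i)/\pi(x_i)$ are nonincreasing. For $i<M$, take $S=\{x_1,\dots,x_i\}$ and put
$$F=\sum_{x\in S,\,y\notin S}\pi(x)\gamma(x,y).$$
Since $\sim$ connects $\mathcal M$, we have $F\ge1/T$. By the symmetry above, (17) implies
$$\Gamma^{-1}\rho_iF\le\Gamma\rho_{i+1}F+F,$$
so $\rho_i\le\Gamma^2\rho_{i+1}+\Gamma$. As $\rho_M\le1$, induction gives $\rho_1\le(2\Gamma^2)^M$. Since $Z\ge e^{w^*(p)}$, it follows that
$$\sum_x\nu(x)\,e^{w^*(p)-p\cdot Dx}\le M(2\Gamma^2)^M.\tag{18}$$

Two schedules differ in at most $N$ links. So (P2) gives, throughout the window,
$$r(t)\le w^*(p)-p\cdot DX(t)+2N\omega(T),\qquad W(t)\ge W-\omega(T).$$
Using $u^+\le e^u$ and (18),
$$\frac1T\,\mathbb E\Big[\sum_{t=s}^{s+T-1}\xi(t)\,\Big|\,\mathcal F_s\Big]\le M(2\kappa^2)^M\exp\big((2NM+2N+1)\,\omega(T(W))-\delta W\big).$$
Finally, $\log T(W)\le2NW+\log(2M)$, so $\omega(T(W))=o(W)$. The right side is therefore bounded over $W\ge0$. Let $C_1$ be its supremum. ■

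## APPENDIX C

*Proof of Lemma 4:* Work on the event $\{W(s)\le\omega(\ell)\}\in\mathcal F_s$. Define
$$s_0=s,\qquad T_i=T(W(s_i)),\qquad s_{i+1}=s_i+T_i,\qquad Y_i=\sum_{t=s_i}^{s_{i+1}-1}\xi(t).$$
The $s_i$ are stopping times, and $Y_i$ is $\mathcal F_{s_{i+1}}$-measurable. Keep only the indices $i$ with $s_i<s+\ell$. There are at most $\ell$ of them, and their windows cover $[s,s+\ell)$.

For these indices $W(s_i)\le2\omega(\ell)=o(\log\ell)$, so $T_i\le T(2\omega(\ell))=\ell^{o(1)}$. For large $\ell$ it follows that
$$T_i\le\ell,\qquad \sum_iT_i\le2\ell,\qquad Y_i\le3N\omega(\ell)T_i\le\ell^{1-\theta}.$$
Since $e^u\le1+2u$ on $[0,1]$, Lemma 3 gives
$$\mathbb E\big[\exp\big(\ell^{\theta-1}(Y_i-2C_1T_i)\big)\,\big|\,\mathcal F_{s_i}\big]\le1.$$
The product of these exponentials over the kept indices thus has mean at most one. If $\sum_iY_i>(4C_1+1)\ell$, the product exceeds $e^{\ell^\theta}$. Markov's inequality completes the proof. ■

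## APPENDIX D

*Proof of Theorem 3:* The weights (6) satisfy (P1) with $l^-=l$ and $l^+=\partial$, so that $D$ is the identity in the definitions of $w^*$ and $r$. They satisfy (P2) with $\omega(T)=\max_{i\le H}f_i(\sigma T)$. We use Lemma 4 with $\delta=\epsilon/4$. Below, $O(1)$ denotes a quantity bounded by a constant that does not depend on time or on the state.

Let $\bar q_l(t)$ be the number of packets in the network that have yet to cross $l$. Then
$$\bar q(t+1)=\bar q(t)+\bar a(t)-\tilde X(t),\qquad q_l\le\bar q_l\le q_l+\sum_{m:\,i(m)<i(l)}q_m .$$
Put $\bar p_l=f_{i(l)}(\bar q_l)$. The function $f_{i(l)}$ is subadditive, and $f_{i(l)}=o(f_{i(m)})$ when $i(m)<i(l)$. Hence
$$p_l\le\bar p_l\le p_l+\frac{\epsilon W}{4H\sigma}+O(1).\tag{19}$$

Let $\bar V=\sum_l\int_0^{\bar q_l}f_{i(l)}$. Consider a frame $[\tau,\tau+b)$, and evaluate $p$, $\bar p$ and $W$ at time $\tau$. Put
$$\bar A=\sum_t\bar a(t),\qquad E_\tau=p\cdot\big(\bar A-\mathbb E[\bar A\mid\mathcal F_\tau]\big).$$
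Then $|\bar A|\le H\sigma b$.

An active link that moves no packet has weight zero, and the weights change by $O(1)$ within the frame. So $p\cdot\tilde X(t)\ge w^*(p)-\delta W-\xi(t)-O(1)$. Using (19), (7) and $w^*(p)\ge W$,
$$\begin{aligned}\bar V(\tau+b)-\bar V(\tau)&\le\bar p\cdot\bar A-\sum_t\bar p\cdot\tilde X(t)+O(1)\\&\le p\cdot\bar A+\frac{\epsilon bW}{4}-\sum_tp\cdot\tilde X(t)+O(1)\\&\le-\frac{\epsilon bW}{2}+\sum_t\xi(t)+E_\tau+O(1).\end{aligned}$$
Since $W\to\infty$ as $q_{max}\to\infty$, there is $K\ge2\sigma b$ such that the right side is at most
$$-(C_2+2)b+\sum_t\xi(t)+E_\tau\qquad\text{whenever }q_{max}(\tau)\ge K/2 .$$

Fix $t$, and define $s=t-\ell$ as in Section IV-C, with these values of $K$ and $b$. Then $\bar V(s)\le V_0$ for a constant $V_0$. Summing over the frames from $s$ to $t$,
$$0\le V_0-(C_2+2)\ell+\sum\xi+\sum E_\tau .$$
So if $\ell>V_0$, then $\sum\xi>C_2\ell$ or $\sum E_\tau>\ell$.

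Now fix a large multiple $\ell\le t$ of $b$, and work on the event $\{q_{max}(t-\ell)\le K\}\in\mathcal F_{t-\ell}$. The first alternative has probability at most $e^{-\ell^\theta}$ by Lemma 4. The $E_\tau$ are $\ell/b$ martingale differences bounded by $2\omega(\ell)H\sigma b$. By Azuma's inequality, the second alternative also has probability at most $e^{-\ell^\theta}$ when $\ell$ is large.

Thus the random length $t-s$ equals a given large $\ell$ with probability at most $2e^{-\ell^\theta}$, uniformly in $t$. Since $\theta\in(0,1)$ is arbitrary, the theorem follows from (14). ■
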